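\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}

\title{\bf A Short Proof that Adaptive Online Gradient Descent is Doubly Optimal in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsf{AdaOGD} algorithm of Jordan, Lin and Zhou draws its step sizes from geometric random variables and needs no curvature parameter. It has two guarantees: (1) regret $O(\log^2 T)$ against strongly convex costs; and (2) last-iterate convergence to the Nash equilibrium of a strongly monotone game at the rate $O(\log^3 T/T)$. We give a short, self-contained proof of both, for the same algorithm and with the same explicit constants. One deterministic single-agent inequality has two terms on its left-hand side. Discarding the first gives the regret bound. Discarding the second and applying a union bound gives the last-iterate bound. No multi-agent descent lemma, conditioning on future step sizes or decoupling argument is needed. The proof avoids two invalid steps in the original analysis, improves the dependence on the number of agents, and carries over to exp-concave costs and games.
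\end{abstract}

\section{Introduction}
Online learning with gradient feedback is a repeated interaction in which each round $t=1,\ldots,T$ has two steps:
\begin{enumerate}
\item The learner picks a point $x^t$ of a compact convex set $\XCal\subseteq\br^d$.
\item The learner pays $f_t(x^t)$ and sees a possibly noisy estimate $\xi^t$ of $\nabla f_t(x^t)$.
\end{enumerate}
Performance is measured by
\[
\Reg(T)=\sum_{t=1}^T f_t(x^t)-\min_{u\in\XCal}\sum_{t=1}^T f_t(u).
\]
When several learners play a game, one also wants their joint action to approach a Nash equilibrium. An algorithm with the best rate for both goals is called \emph{doubly optimal}. Online gradient descent (OGD) has this property under strong convexity and strong monotonicity, but its usual step size involves the curvature parameter.

\citet{JLZ} remove this requirement at the cost of logarithmic factors. Their algorithm, \textsf{AdaOGD}, multiplies the step size $1/(t+1)$ by a slowly growing random factor, which each agent generates privately. Their main result is a pair of bounds for it, one on regret (their Theorem~2.5) and one on the last iterate (their Theorem~3.7).\footnote{Numbering, and our comments on the original proof, refer to the arXiv version.} The second has much the longer proof, because the agents' step sizes are random and unequal. This suggests a question: \emph{Can the last-iterate bound be read off from the single-agent regret calculation?}

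We show that it can, with no loss in the constants.

\subsection{Related Work}
The telescoping analysis of OGD is due to \citet{Zinkevich} and, for strongly convex costs, to \citet{HAK}. Our Lemma~\ref{lem:descent} is that calculation with the terminal term retained. For strongly monotone games with a known parameter, \citet{Zhou} proved the last-iterate rate $O(1/T)$. For a single agent, logarithmic regret with unknown curvature can also be obtained by aggregating several learning rates \citep{MetaGrad,Maler}.

The closest work is \citet{JLZ}, which to our knowledge contains the only earlier proof of the theorems below. We take from it the weighting of each agent's squared distance by its own inverse step size, and the use of a geometric series to count the rounds in which the step size is too small. \citet{Hsieh} derive regret bounds and asymptotic convergence for optimistic methods from a single per-player energy inequality. \citet{APFS} obtain convergence from the nonnegativity of the players' total regret. Our argument applies both of these principles. The bound on an expected maximum in Appendix~\ref{app:geom} uses a device of \citet{LR}.

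\subsection{Our Contributions}
The original last-iterate proof establishes a second descent lemma, conditional on all step sizes of all agents, and charges each round to the agent with the smallest step size. It then multiplies through by the largest random factor of any agent. This leaves the expectation of a product of two dependent extremes, which it treats by a random-index decoupling argument.

We never form this product. The squared diameter of a product set is the sum of the squared diameters of its factors, so single-agent bounds can be added at no cost. We take ordinary expectations at once, and only afterwards remove each agent's random weight, by comparing it with a fixed threshold. Both theorems then rest on the same lemma and the same two first-moment estimates. One of these estimates, Proposition~\ref{prop:geom}(ii), replaces an inequality of the original paper that is false as stated (see Remark~\ref{rem:gaps}).

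\section{Single-Agent Learning under Strongly Convex Costs}
This section recalls the algorithm, states the descent inequality and deduces the regret bound.

\subsection{Algorithmic Scheme}
Fix a horizon $T\ge1$. Throughout, $z_+=\max\{z,0\}$ and
\[
L=\log(T+10)>2,\qquad p=1/L,\qquad q=1-p,\qquad K(n)=1+L+L\log n .
\]
Let $M^1,M^2,\ldots$ be independent $\textsf{Geometric}(p)$ variables, so that $\PP(M^t>k)=q^k$ for integers $k\ge0$. Starting from $x^1\in\XCal$, \textsf{AdaOGD} sets
\begin{equation}\label{eq:update}
s_t=\sqrt{1+\max\{M^1,\ldots,M^t\}},\qquad
x^{t+1}=\PCal_\XCal\Big(x^t-\frac{s_t}{t+1}\,\xi^t\Big),
\end{equation}
where $\PCal_\XCal$ is the Euclidean projection. We call $s_t$ the \emph{multiplier}.

The model is that of \citet{JLZ}. The set $\XCal$ has diameter at most $D$, and the feedback satisfies\footnote{They display the second condition given $x^t$ alone and take the geometric draws to be independent of the gradient noise. Their Appendix~D spells this out as a bound conditional on $x^t$ and all step sizes, which implies the form used here.}
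\begin{equation}\label{eq:noise}
\EE[\xi^t\mid x^t]=\nabla f_t(x^t),\qquad \EE[\|\xi^t\|^2\mid x^t,s_t]\le G^2 .
\end{equation}
A $\beta$-strongly convex cost, with $\beta>0$, obeys
\begin{equation}\label{eq:sc}
2\big(f_t(x)-f_t(u)\big)\le 2\langle\nabla f_t(x),x-u\rangle-\beta\|x-u\|^2\qquad\text{for all }x,u\in\XCal .
\end{equation}

\subsection{Regret Guarantee}
\begin{theorem}[Theorem 2.5 of \citealp{JLZ}]\label{thm:regret}
Let $f_1,\ldots,f_T$ be fixed $\beta$-strongly convex functions. Under Eq.~\eqref{eq:noise}, \textsf{AdaOGD} satisfies
\[
\EE[\Reg(T)]\le\frac{D^2}{2}\big(1+e^{p/\beta^2}\big)+\frac{G^2}{2}\log(T+1)\sqrt{K(T)}=O(\log^2T).
\]
\end{theorem}

A round is costly when $1/s_t$ exceeds the available curvature $b>0$. We record the total excess, together with the cost of initialization, as
\[
B(b)=\frac1{s_1}+\sum_{t=1}^T\Big(\frac1{s_t}-b\Big)_+ .
\]

\begin{lemma}\label{lem:descent}
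Run the projected step in Eq.~\eqref{eq:update} with any vectors $\xi^t$ and any multipliers $0<s_1\le s_2\le\cdots$. For all $u\in\XCal$, $b>0$ and $0\le n\le T$,
\[
\frac{n+1}{s_{n+1}}\|x^{n+1}-u\|^2+\sum_{t=1}^n\Big(2\langle\xi^t,x^t-u\rangle-b\|x^t-u\|^2\Big)
\le D^2B(b)+\sum_{t=1}^n\frac{s_t}{t+1}\|\xi^t\|^2 .
\]
\end{lemma}

Appendix~\ref{app:descent} contains the short calculation behind the lemma. To bound its right-hand side, we use Proposition~\ref{prop:geom}, which gives $\EE[s_t]\le\sqrt{K(t)}$ and $\EE[B(b)]\le e^{p/b^2}/\sqrt2$.

\paragraph{Proof of Theorem~\ref{thm:regret}.}
In Lemma~\ref{lem:descent}, take $n=T$ and $b=\beta$, and let $u$ be the (deterministic) minimizer of $\sum_tf_t$ over $\XCal$. Discard the first term and take expectations. By Eqs.~\eqref{eq:noise} and~\eqref{eq:sc},
\[
2\,\EE[\Reg(T)]\le D^2\,\EE[B(\beta)]+G^2\sum_{t=1}^T\frac{\EE[s_t]}{t+1}
\le\frac{D^2}{\sqrt2}\,e^{p/\beta^2}+G^2\log(T+1)\sqrt{K(T)},
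\]
which implies the claim. \qed

\section{Multi-Agent Learning in Strongly Monotone Games}
We now use the other term on the left-hand side of Lemma~\ref{lem:descent}.

\subsection{Basic Definitions and Notation}
There are $N$ agents. Agent $i$ has a compact convex action set $\XCal_i\subseteq\br^{d_i}$ of diameter $D_i$. The joint set $\XCal=\prod_i\XCal_i$ has diameter at most $D$, which means that
\begin{equation}\label{eq:diam}
\sum_{i=1}^N D_i^2\le D^2 .
\end{equation}
Costs are continuous. The gradient $v_i(x)$ of agent $i$'s cost in its own action exists and is continuous, and we write $v=(v_1,\ldots,v_N)$. The game is \emph{$\beta$-strongly monotone} if $\langle v(x)-v(u),x-u\rangle\ge\beta\|x-u\|^2$ for all $x,u\in\XCal$. Such a game has a unique Nash equilibrium $x^\star$ \citep{Rosen}. The agents' first-order conditions add up to $\langle v(x^\star),x-x^\star\rangle\ge0$, and hence
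\begin{equation}\label{eq:stable}
\langle v(x),x-x^\star\rangle\ge\beta\|x-x^\star\|^2\qquad\text{for all }x\in\XCal .
\end{equation}
Agent $i$ runs Eq.~\eqref{eq:update} on $\XCal_i$ with its own draws $M_i^t$, multipliers $s_{i,t}$ and feedback $\xi_i^t$. We write $B_i(b)$ for its copy of $B(b)$. The joint feedback satisfies
\begin{equation}\label{eq:noiseMA}
\EE[\xi^t\mid x^t]=v(x^t),\qquad \EE[\|\xi^t\|^2\mid x^t,s_{1,t},\ldots,s_{N,t}]\le G^2 .
\end{equation}

\subsection{Last-Iterate Convergence Guarantee}
\begin{theorem}[Theorem 3.7 of \citealp{JLZ}]\label{thm:last}
Let every agent of a $\beta$-strongly monotone game run \textsf{AdaOGD}. Under Eq.~\eqref{eq:noiseMA},
\[
\EE\|x^T-x^\star\|^2\le\frac{D^2}{T}\big(1+e^{p/(4\beta^2)}\big)\sqrt{K(NT)}+\frac{G^2}{T}\log(T+1)\,K(NT)=O\Big(\frac{\log^3T}{T}\Big).
\]
\end{theorem}

\begin{remark}
The proof gives the sharper bound in Eq.~\eqref{eq:sharp}. There the $D^2$ term does not depend on $N$, and the $G^2$ term grows like $\sqrt{\log N}$ instead of $\log N$. The proof uses the game only through Eq.~\eqref{eq:stable}, and it does not need different agents' draws to be independent.
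\end{remark}

\paragraph{Proof of Theorem~\ref{thm:last}.}
Apply Lemma~\ref{lem:descent} to each agent with $n=T-1$, $b=2\beta$ and $u=x_i^\star$. Add the results and take expectations. By Eqs.~\eqref{eq:stable} and~\eqref{eq:noiseMA}, each term $2\langle\xi^t,x^t-x^\star\rangle-2\beta\|x^t-x^\star\|^2$ has nonnegative mean and can be discarded. Also $\EE\sum_is_{i,t}\|\xi_i^t\|^2\le G^2\,\EE\max_is_{i,t}$, and this maximum involves $Nt$ draws. Thus Eq.~\eqref{eq:diam} and Proposition~\ref{prop:geom} give
\begin{equation}\label{eq:weighted}
T\sum_{i=1}^N\EE\bigg[\frac{\|x_i^T-x_i^\star\|^2}{s_{i,T}}\bigg]
\le\frac{D^2}{\sqrt2}\,e^{p/(4\beta^2)}+G^2\sum_{t=1}^{T-1}\frac{\sqrt{K(Nt)}}{t+1}.
\end{equation}
Put $a=K(N)$ and $y=L\log T$, so that $K(NT)=a+y$. Since $\frac1{t+1}\le\log(t+1)-\log t$, the last sum is at most $\int_0^{\log T}\sqrt{a+Lz}\,dz$. By concavity, this is at most $\sqrt{a+y/2}\,\log T$.

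To remove the weights, fix the threshold $\sigma=\sqrt{1+2y}$. For every outcome,
\[
\|x_i^T-x_i^\star\|^2\le\sigma\,\frac{\|x_i^T-x_i^\star\|^2}{s_{i,T}}+D_i^2\,\mathbf 1\{s_{i,T}>\sigma\}.
\]
A union bound gives $\PP(s_{i,T}>\sigma)\le Tq^{\lfloor2y\rfloor}\le Te^{-p(2y-1)}=e^p/T$. Summing over $i$ and using Eqs.~\eqref{eq:diam} and~\eqref{eq:weighted}, we obtain
\begin{equation}\label{eq:sharp}
T\,\EE\|x^T-x^\star\|^2\le D^2\Big(e^p+\frac{\sigma}{\sqrt2}\,e^{p/(4\beta^2)}\Big)+G^2\sigma\sqrt{a+y/2}\,\log T .
\end{equation}
This is at most $T$ times the claimed bound. Indeed, $e^{2p}<3<a+y$ and $\sigma^2/2<a+y$, while
\[
(a+y)^2-\sigma^2(a+y/2)=a(a-1)-y/2>0
\]
because $a\ge1+L$ and $y\le L^2$. \qed

\begin{remark}[Comparison with the original proof]\label{rem:gaps}
Two steps in \citet{JLZ} do not hold as written.

First, their Eq.~(A.1) asserts that $\sum_{t\ge1}\PP(\max\{M^1,\ldots,M^t\}\le k)\le e^{pk}$. For an integer $k\ge1$, the sum equals $q^{-k}-1$. Since $1/q>e^p$, the assertion fails for all large $k$. For example, $p=1/3$ and $k=6$ give $(3/2)^6-1>10>e^2$.

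Second, the estimate of their term \textbf{III} conditions on which agent has the smallest multiplier and then uses the unconditional law of that agent's multiplier. The conditioning changes this law when $N>1$.

The proofs above use neither step, and they show that both theorems are true as stated.
\end{remark}

\section{Extension to Exp-Concave Costs and Games}
Nothing above depends on this section. It shows that adding single-agent bounds also recovers the guarantees for \textsf{AdaONS}, the adaptive online Newton step of \citet{JLZ}.

Feedback is now exact: $g^t=\nabla f_t(x^t)$ for a single agent ($N=1$), and $g^t=v(x^t)$ in a game. In both cases the gradient maps have norm at most $G$ on $\XCal$. Write $\|z\|_A^2=z^\top Az$ and $d=\sum_id_i$. Starting from $A_i^1=I$, agent $i$ sets
\[
A_i^{t+1}=A_i^t+g_i^t(g_i^t)^\top,\qquad
x_i^{t+1}=\operatorname*{argmin}_{z\in\XCal_i}\Big\{\langle g_i^t,z\rangle+\frac1{2s_{i,t}}\|z-x_i^t\|^2_{A_i^{t+1}}\Big\}.
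\]
Let $\gamma=\frac12\min\{\frac1{4GD},\alpha\}$. A cost $f$ is \emph{$\alpha$-exp-concave} if $e^{-\alpha f}$ is concave. Under the gradient and diameter bounds above, \citet[Lemma~3]{HAK} show that such a cost satisfies, for all $x,u\in\XCal$,
\begin{equation}\label{eq:ec}
f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac\gamma2\langle\nabla f(x),x-u\rangle^2 .
\end{equation}
A game is \emph{$\alpha$-exp-concave} if, for all $x,u\in\XCal$,
\begin{equation}\label{eq:ecgame}
\langle v(x)-v(u),x-u\rangle\ge\frac\gamma2\sum_{i=1}^N\Big(\langle v_i(x),x_i-u_i\rangle^2+\langle v_i(u),x_i-u_i\rangle^2\Big).
\end{equation}
Finally, let $\gap(x)=\sup_{u\in\XCal}\langle v(u),x-u\rangle$ and $\bar x^T=\frac1T\sum_{t=1}^Tx^t$.

\begin{theorem}[Theorems 4.2 and 4.9 of \citealp{JLZ}]\label{thm:ons}
Let
\[
R=\frac{D^2}2\big(1+G^2e^{p/\gamma^2}\big)+\frac d2\log(TG^2+1)\sqrt{K(T)} .
\]
Against fixed $\alpha$-exp-concave costs, \textsf{AdaONS} has $\EE[\Reg(T)]\le R$. If every agent of an $\alpha$-exp-concave game runs it, then $\EE[\gap(\bar x^T)]\le R/T$.
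\end{theorem}
We prove both statements together in Appendix~\ref{app:ons}.

\section{Discussion}
Lemma~\ref{lem:descent} shows what the randomization has to supply: a nondecreasing multiplier of logarithmic size for which $B(b)$ is controlled. If one is free to change the algorithm, the constant multiplier $s=\sqrt{K(T)}$ does the same job. When $b\ge1/s$ we have $B(b)\le1$. Otherwise $p/b^2>pK(T)>\log T$, so $B(b)\le1+T\le1+e^{p/b^2}$. The lemma then gives the bounds of Theorems~\ref{thm:regret} and~\ref{thm:last} for this deterministic schedule, with $K(T)$ in place of $K(NT)$. Proposition~\ref{prop:geom} and the threshold $\sigma$ are needed only to treat \textsf{AdaOGD} itself.

For either schedule, the bounds are informative only when $\beta$ is at least of order $1/\log T$. Our argument does not address smaller curvature.

\appendix

\section{A Basic Proposition on Geometric Variables}\label{app:geom}
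\begin{proposition}\label{prop:geom}
\textnormal{(i)} If $Y$ is the maximum of $n$ $\textsf{Geometric}(p)$ variables, with any joint law, then $\EE\sqrt{1+Y}\le\sqrt{K(n)}$.

\textnormal{(ii)} The multipliers in Eq.~\eqref{eq:update} satisfy $\EE[B(b)]\le e^{p/b^2}/\sqrt2$ for every $b>0$.
\end{proposition}

\begin{proof}
(i) Write $c=L\log n$ as $k+\theta$, with $k\ge0$ an integer and $0\le\theta<1$. A $\textsf{Geometric}(p)$ variable $M$ is memoryless with mean $L$, so
\[
\EE(M-c)_+=q^k(L-\theta)=Lq^k(1-p\theta)\le Le^{-pc}=L/n .
\]
The maximum is at most $c$ plus the sum of the $n$ excesses over $c$. Hence $\EE[Y]\le c+L=K(n)-1$, and Jensen's inequality gives the claim.

(ii) Each of the $T+1$ terms of $B(b)$ is at most $1/\sqrt2$. This settles the case $b\le p$, where $e^{p/b^2}\ge e^L>T+1$.

Now let $b>p$ and $m=\lfloor b^{-2}\rfloor$. Say that round $t$ has \emph{level} $k\ge1$ if $\max\{M^1,\ldots,M^t\}=k$. The expected number of rounds of level $k$ is at most
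\[
\sum_{t\ge1}\Big((1-q^k)^t-(1-q^{k-1})^t\Big)=q^{-k}-q^{1-k}=pq^{-k}.
\]
Such a round contributes $(1/\sqrt{k+1}-b)_+$, which vanishes for $k\ge m$. For $1\le k<m$ we have $p\sqrt{k+1}<1$, and hence $p\sqrt{k+1}\ge kp^2$. By Bernoulli's inequality, the contribution is then at most
\[
\frac{1-p\sqrt{k+1}}{\sqrt{k+1}}\le\frac{1-kp^2}{\sqrt2}\le\frac{(1-p^2)^k}{\sqrt2}=\frac{q^k(1+p)^k}{\sqrt2}.
\]
The powers of $q$ cancel in the product of the last two displays. Including the term $1/s_1\le1/\sqrt2$, we get
\[
\sqrt2\,\EE[B(b)]\le1+\sum_{0\le k<m}p(1+p)^k=(1+p)^m\le e^{p/b^2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
Let $\delta_t=\|x^t-u\|^2\le D^2$. Projection onto $\XCal$ does not increase the distance to $u$, so
\[
\delta_{t+1}\le\delta_t-\frac{2s_t}{t+1}\langle\xi^t,x^t-u\rangle+\frac{s_t^2}{(t+1)^2}\|\xi^t\|^2 .
\]
Multiply by $(t+1)/s_t$, use $s_{t+1}\ge s_t$ on the left, and subtract $b\delta_t$ from both sides:
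\[
\frac{t+1}{s_{t+1}}\delta_{t+1}-\frac t{s_t}\delta_t+2\langle\xi^t,x^t-u\rangle-b\delta_t
\le\Big(\frac1{s_t}-b\Big)\delta_t+\frac{s_t}{t+1}\|\xi^t\|^2 .
\]
Sum over $t=1,\ldots,n$ and note that $\delta_1/s_1+\sum_{t=1}^n(1/s_t-b)\delta_t\le D^2B(b)$. \qed

\section{Proof of Theorem~\ref{thm:ons}}\label{app:ons}
Fix $u\in\XCal$ and an agent $i$, and put
\[
r_{i,t}=\langle g_i^t,x_i^t-u_i\rangle,\qquad
\Psi_t=\frac{\|x_i^t-u_i\|^2_{A_i^t}}{s_{i,t}},\qquad
h_t=(g_i^t)^\top(A_i^{t+1})^{-1}g_i^t .
\]
The point $x_i^{t+1}$ is the projection of $x_i^t-s_{i,t}(A_i^{t+1})^{-1}g_i^t$ onto $\XCal_i$ in the norm $\|\cdot\|_{A_i^{t+1}}$. Expanding the square as in Appendix~\ref{app:descent} and dividing by $s_{i,t}$ gives
\[
\Psi_{t+1}-\Psi_t+2r_{i,t}-\gamma r_{i,t}^2\le\Big(\frac1{s_{i,t}}-\gamma\Big)r_{i,t}^2+s_{i,t}h_t .
\]
We bound $\sum_th_t$ by the log-determinant argument of \citet{HAK}. The matrix determinant lemma gives
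\[
h_t=1-\frac{\det A_i^t}{\det A_i^{t+1}}\le\log\frac{\det A_i^{t+1}}{\det A_i^t},
\]
so $\sum_{t=1}^Th_t\le\log\det A_i^{T+1}\le d_i\log(TG^2+1)$. Moreover, $\Psi_1\le D_i^2$ and $r_{i,t}^2\le G^2D_i^2$. Summing over $t$ and $i$,
\[
\sum_{t=1}^T\sum_{i=1}^N\Big(r_{i,t}-\frac\gamma2r_{i,t}^2\Big)
\le\frac12\sum_{i=1}^N\Big(D_i^2\big(1+G^2B_i(\gamma)\big)+s_{i,T}\,d_i\log(TG^2+1)\Big).
\]
The right-hand side does not depend on $u$, and its mean is at most $R$ by Eq.~\eqref{eq:diam} and Proposition~\ref{prop:geom}. For a single agent, Eq.~\eqref{eq:ec} shows that the left-hand side is at least $\sum_t(f_t(x^t)-f_t(u))$. In a game, Eq.~\eqref{eq:ecgame} shows that it is at least $T\langle v(u),\bar x^T-u\rangle$. Taking the supremum over $u$ and then the expectation proves both claims. \qed

\end{document}
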